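# The Price of UAP-Invariance: An Injective Kirszbraun Theorem for Finite Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feature map preserves the universal approximation property (UAP) exactly when it is injective. The NEU meta-algorithm of Kratsios and Hyndman asks such maps to memorize finite data. This paper studies how much regularity that costs. Without injectivity it costs nothing, since 1-Lipschitz data always have a 1-Lipschitz interpolant. For $d\le F\le 2d$ and $F\ge2$, we exhibit $N$ points of 1-Lipschitz data whose injective interpolants $\mathbb R^d\to\mathbb R^F$ all have Lipschitz constant $\Omega(N^{1/\lfloor F/2\rfloor})$. Our main result is a converse. If $F>d$ and $F\ge3$, every injective 1-Lipschitz data set of size $N$ is interpolated exactly by a smooth unknotted embedding with Lipschitz constant $O(N^{1/\lfloor (F-1)/2\rfloor})$, whatever its separation and diameter. The price of injectivity is therefore $\Theta(N^{2/(F-1)})$ for every odd $F$ with $d<F\le 2d$, and it disappears at $F=2d+1$. For even $F$, and for $F=d$, a gap remains for exact interpolation. We close it at every fixed positive tolerance, using reconfiguration networks whose depth does not depend on $N$.

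## 1. Introduction

Given inputs $x_1,\dots,x_N\in\mathbb R^d$ and desired features $z_1,\dots,z_N\in\mathbb R^F$, the best regularity with which a class $\Phi$ of feature maps can memorize them is

$$\inf\{\operatorname{Lip}(\phi):\ \phi\in\Phi,\ \phi(x_n)=z_n\text{ for all }n\le N\}.\tag{M}$$

If $\Phi$ contains all continuous maps, then by Kirszbraun (1934) the value of (M) is the Lipschitz constant of the data. In particular, it does not grow with $N$.

Non-Euclidean Upgrading (NEU), introduced by Kratsios and Hyndman (2021), restricts $\Phi$. Three of its requirements concern us, and we keep their labels.

- **(P-i)** Precomposition with $\phi$ preserves universality. By Kratsios and Bilokopytov (2020), this means that $\phi$ is injective.
- **(P-ii)** The map $\phi$ can be deformed to the inclusion $x\mapsto(x,0)$ through maps satisfying (P-i).
- **(P-iv)** Finitely many distinct inputs can be sent to any distinct outputs, while moving only a small set.

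Kratsios and Hyndman quantify memorization by the depth of a network and the size of the moved set. We ask whether it can also be made regular:

- **(P-v)** The memorizing map's Lipschitz constant is comparable to that of the data.

We show that when $F\le 2d$, no architecture of any size combines (P-i) with (P-v). For odd $F$ with $d<F\le 2d$, we find the exact order by which (P-v) fails. In these dimensions, also requiring (P-ii) costs at most a constant factor.

The obstruction is linking. Its role in narrow networks was described by Olah (2014) and developed by Ren and Lim (2026). Dupont et al. (2019) observed that a flow can evade topological obstructions on a finite sample by squeezing between the sample points. Our lower bound is a short quantitative version of these observations. It samples a topological obstruction in the manner of Matoušek (1990). The main contribution is the upper bound, which shows that in the odd dimensions above no data set is worse than two sampled spheres, however many scales it has.

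Earlier extension theorems address different regimes. Naor and Rabani (2017) study Lipschitz extension from $N$ points without injectivity. Bi-Lipschitz extension is possible if the target is enlarged to dimension $2d+1$; see Azzam and Schul (2012, Section 1.3). Birbrair et al. (2020) extend from low-dimensional semialgebraic sets, with constants depending on the set. For separated nets, which fill the space at a single scale, see Dymond and Kaluža (2025) and Theorem 14.1 of arXiv:2612.29362. Related planar problems are treated by Chan et al. (2013) and Kovalev (2018). To our knowledge, the worst-case order of (M) over injective maps was not known for any pair with $\max\{d,3\}\le F\le 2d$.

### Outline of the Paper

Section 2 gives the background and defines the price of UAP-invariance. Section 3 states the results, and Section 4 records what remains open. All proofs are in Section 5. They use no theorem of Kratsios and Hyndman (2021).

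### Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $e_1,e_2,\dots$ for the standard basis. For $d\le F$ we identify $\mathbb R^d$ with $\mathbb R^d\times\{0\}\subseteq\mathbb R^F$. Smooth means $C^\infty$. The positive constants $c_F,C_F$ depend only on their subscript and may change from line to line.

## 2. Preliminaries

### 2.1 Background

#### 2.1.1 Lipschitz Maps

Kirszbraun's theorem states that a 1-Lipschitz map from a subset of $\mathbb R^n$ to $\mathbb R^m$ extends to a 1-Lipschitz map on $\mathbb R^n$. By mollification, this extension is a uniform limit of smooth 1-Lipschitz maps.

#### 2.1.2 Orientation-Preserving Diffeomorphisms

The disc theorem of Palais (1960) states that a smooth orientation-preserving embedding of a closed $F$-dimensional ball into $\mathbb R^F$ extends to a diffeomorphism of $\mathbb R^F$.

We also use two facts from Milnor (1965, Sections 4 and 6). Every orientation-preserving diffeomorphism of $\mathbb R^F$ is isotopic to the identity. For a smooth map from a closed $n$-manifold to $S^n$, the parity of the number of preimages of a regular value is a homotopy invariant.

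#### 2.1.3 Skeleta

For $h>0$, the *$k$-skeleton* $Z^k_h\subseteq\mathbb R^m$ is the set of points having at most $k$ coordinates outside $h\mathbb Z$. It is the union of the faces of dimension at most $k$ of the cubical grid of mesh $h$. We call these faces *cells*.

### 2.2 The Price of UAP-Invariance

**Definition (Price of UAP-Invariance).** A *data set of size $N$* is an injective 1-Lipschitz map $f:X\to\mathbb R^F$, where $X\subset\mathbb R^d$ has between $2$ and $N$ points. We set

$$\Lambda_{d,F}(N)\triangleq\sup_f\ \inf\{\operatorname{Lip}(\phi):\ \phi:\mathbb R^d\to\mathbb R^F\text{ is injective and }\phi|_X=f\},$$

where the supremum runs over all data sets of size $N$.

### 2.3 Reconfiguration Networks

We need only two kinds of the layers defined by Kratsios and Hyndman. An *activation layer* is a map

$$x\mapsto\sigma_\alpha\bullet(x-c)+b,\qquad \sigma_\alpha(t)=t+\tanh(\alpha t),\quad\alpha\ge0,$$

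where $\bullet$ denotes componentwise application. A *twist* is a map

$$x\mapsto c+\exp\!\big(\operatorname{ReLU}(\|x-c\|^2-r^2)\,E\big)(x-c),$$

where $E$ is skew-symmetric. A twist preserves $\|x-c\|$, so replacing $E$ by $-E$ inverts it. Twists are therefore bi-Lipschitz on compact sets. A composition of $J$ layers of these kinds is a reconfiguration network of depth $J$.

## 3. Main Results

We first give the lower bound and then the construction that meets it. We close by returning to reconfiguration networks.

### 3.1 No Regular Memorization in Low Dimensions

**Theorem 1 (Architecture-Free Lower Bound).** *Let $F\ge2$ and $d\le F\le2d$. There is a 1-Lipschitz map $g:\mathbb R^d\to\mathbb R^F$ with the following property. For every $N\ge2$ there is a set $X\subset[-6,6]^d$ such that $g|_X$ is a data set of size $N$, and every continuous injection $\phi:[-6,6]^d\to\mathbb R^F$ with $\max_{x\in X}\|\phi(x)-g(x)\|\le\frac14$ satisfies*

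$$\operatorname{Lip}(\phi)\ge c_F\,N^{1/\lfloor F/2\rfloor}.$$

*If $F<2d$, then also $\|g(x)-g(x')\|\ge\frac17\|x-x'\|$ for all $x,x'\in X$.*

The bound thus survives a constant training error. For $F<2d$, it holds on uniformly bi-Lipschitz data.

### 3.2 Optimal Memorization via Smooth Embeddings

**Theorem 2 (Injective Kirszbraun Theorem).** *Let $F\ge3$ and $F>d$. For every data set $f:X\to\mathbb R^F$ of size $N$ there is an orientation-preserving diffeomorphism $\hat\phi$ of $\mathbb R^F$ such that:*

1. ***Memorization:*** *$\hat\phi(x,0)=f(x)$ for every $x\in X$.*
2. ***Regularity:*** *$\operatorname{Lip}(\hat\phi)\le C_F\,N^{1/\lfloor (F-1)/2\rfloor}$ on all of $\mathbb R^F$.*
3. ***UAP-invariance:*** *the feature map $x\mapsto\hat\phi(x,0)$ satisfies (P-i) and (P-ii).*

**Corollary 3 (The Price of UAP-Invariance).** *Let $N\ge2$.*

1. *If $d<F\le2d$ and $F$ is odd, then*
$$c_FN^{2/(F-1)}\le\Lambda_{d,F}(N)\le C_FN^{2/(F-1)}.$$
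2. *If $d<F\le 2d$ and $F\ge4$ is even, then $c_FN^{2/F}\le\Lambda_{d,F}(N)\le C_FN^{2/(F-2)}$.*
3. *If $F=d\ge3$, then $c_FN^{1/\lfloor F/2\rfloor}\le\Lambda_{d,F}(N)\le C_FN^{2/(F-1)+1/\lfloor (F-1)/2\rfloor}$.*
4. *If $F\ge2d+1$, then $\Lambda_{d,F}(N)=1$.*

Part 4 is classical general position and is included to complete the picture.

**Example (Six-Dimensional Inputs).** For $d=6$, the price has order $N^{1/3}$, $N^{1/4}$ and $N^{1/5}$ in feature dimensions $7$, $9$ and $11$. It equals $1$ in dimension $13$.

**Remark (Discussion: Comparison with Dimension Reduction).** Put $k=\lfloor(F-1)/2\rfloor$. A $k$-dimensional set can be repositioned freely in $\mathbb R^F$, so one might first flatten the data into $\mathbb R^k$. A random projection does this with distortion $O(N^{2/k})$, the square of our bound. Matoušek (1990) showed that even nonlinear flattening can require distortion of order $N^{1/\lceil k/2\rceil}$.

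We instead collapse the input space onto a branched $k$-dimensional complex, at cost $N^{1/k}$. The collapse becomes coarser with the distance from the data. Storing that distance in one spare coordinate makes the collapse a limit of diffeomorphisms. This is the only use of the assumption $F>d$.

### 3.3 Reconfiguration Networks Attain the Exponent

At any fixed tolerance, the exponent in Theorem 1 is optimal in every dimension, including even $F$ and $F=d$.

**Theorem 4 (Optimal Networks at Fixed Tolerance).** *Let $F\ge\max\{d,2\}$, let $g:[0,1]^d\to\mathbb R^F$ be continuous, and let $\epsilon>0$. There are $J,\lambda,C>0$, depending only on $g$ and $\epsilon$, with the following property. For every $X\subset[0,1]^d$ with at most $N$ points there is a reconfiguration network $\hat\phi$ on $\mathbb R^F$ of depth $J$ such that $\phi(x)\triangleq\hat\phi(\lambda x,0)$ satisfies:*

1. *$\|\phi(x)-g(x)\|\le\epsilon$ for all $x\in X$.*
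2. *$C^{-1}\|x-x'\|\le\|\phi(x)-\phi(x')\|\le CN^{1/\lfloor F/2\rfloor}\|x-x'\|$ for all $x,x'\in[0,1]^d$.*

Only the activation layers depend on $X$. Their parameter $\alpha$ has order $N^{1/\lfloor F/2\rfloor}$.

**Remark (Which Coordinates Are Prescribed).** As in (P-iv), we prescribe the whole feature vector. If only $D\le F-d$ feature coordinates are prescribed, the graph of a Kirszbraun extension is injective, and the price stays bounded.

## 4. Conclusion

UAP-invariant memorization in feature dimension $F\le2d$ costs a power of the sample size in the Lipschitz constant. We found that power exactly for odd $F>d$, and at fixed tolerance for all $F\ge2$.

For exact interpolation, our bounds do not meet when $F$ is even or $F=d$, and we give no upper bound for $F=2$. Theorem 2 controls neither the inverse of $\hat\phi$ nor the size of the set it moves. We also do not claim that its diffeomorphism is a reconfiguration network.

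## 5. Proofs

We begin with three standard lemmas. We then prove Theorem 2, followed by the remaining results.

### 5.1 Technical Lemmas

**Lemma 5 (General Position).** *Let $Z\subseteq\mathbb R^n$ lie in countably many $j$-dimensional affine subspaces. Let $g:\mathbb R^n\to\mathbb R^m$ be smooth, with $m>2j$. Then $z\mapsto g(z)+Az$ is injective on $Z$ for almost every $m\times n$ matrix $A$.*

*Proof.* Fix two of the subspaces, possibly equal. Consider triples $(z,z',A)$ with $z$ in the first, $z'$ in the second, and $z\ne z'$. The map $g(z)-g(z')+A(z-z')$ is a submersion in $A$. Its zero set is therefore a manifold of dimension $2j+mn-m<mn$, whose projection to the space of matrices has measure zero. ∎

**Lemma 6 (Correcting Small Errors).** *Let $z_1,\dots,z_N\in\mathbb R^F$ have pairwise distances at least $\Delta$. Suppose $\|z_n'-z_n\|\le\theta\Delta/10$ for all $n$, where $0<\theta<1$. Then some orientation-preserving $(1+\theta)$-Lipschitz diffeomorphism of $\mathbb R^F$ sends each $z_n'$ to $z_n$.*

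*Proof.* The balls of radius $\Delta/3$ about the $z'_n$ are disjoint. Choose smooth functions $\beta_n$ supported in them, with $\beta_n(z_n')=1$ and $\|\nabla\beta_n\|\le10/\Delta$. The map $z\mapsto z+\sum_n\beta_n(z)(z_n-z_n')$ differs from the identity by a smooth $\theta$-Lipschitz map, so it has the required properties. ∎

**Lemma 7 (From a Ball to the Whole Space).** *Let $\psi$ be a smooth orientation-preserving embedding of the ball $\{\|z\|\le2M\}\subset\mathbb R^F$ into $\mathbb R^F$, with $\|D\psi\|\le L$. Then some orientation-preserving $L$-Lipschitz diffeomorphism of $\mathbb R^F$ agrees with $\psi$ on $\{\|z\|\le M\}$.*

*Proof.* Extend $\psi$ to a diffeomorphism $\Psi$ by the disc theorem. Choose a smooth nondecreasing $w:[0,\infty)\to[1,\infty)$ with $w=1$ on $[0,M]$ and $Lw(\|z\|)\ge\|D\Psi(z)\|$ for all $z$. The radial diffeomorphism $\Theta(z)=w(\|z\|)z$ satisfies $\|D\Theta(z)^{-1}\|\le1/w(\|z\|)$. Take $\Psi\circ\Theta^{-1}$. ∎

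### 5.2 Proof of Theorem 2

#### 5.2.1 Comments on the Method of Proof

Lemma 8 squeezes the space onto a $k$-skeleton while almost fixing the data. Lemma 9 then repositions a neighbourhood of that skeleton, at a cost independent of its mesh and its number of cells.

Three ideas are borrowed. Deformation onto a randomly shifted skeleton goes back to Federer and Fleming (1960). Random partitions whose scale follows the distance to the data appear in Lee and Naor (2005). Lemma 9 follows the skeletal induction of immersion theory (Hirsch, 1959), while keeping a bound on the derivative. The new ingredient is Lemma 8, which treats all scales at once without multiplying their Lipschitz constants, and does so through diffeomorphisms.

#### 5.2.2 Squeezing onto a Skeleton

**Lemma 8 (Squeezing).** *Let $1\le k\le m$, let $X\subset\mathbb R^m$ be nonempty with at most $N$ points, and let $\eta>0$. There are $h>0$, a smooth map $R:\mathbb R^m\to\mathbb R^m$, and maps $r_t:\mathbb R^m\times\mathbb R\to\mathbb R^{m+1}$, jointly smooth in $t\ge0$ and their argument, such that:*

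- *(a) $\|DR\|\le C_mN^{1/k}$ everywhere, and $\|R(x)-x\|\le\eta$ for $x\in X$.*
- *(b) $R(\mathbb R^m)\subseteq Z_h^k$.*
- *(c) $r_0(x,z)=(R(x),0)$, and $r_t$ is an orientation-preserving diffeomorphism for each $t>0$.*

*Proof.* For integers $j\ge0$, set

$$\rho=96\,mN^{1/k},\qquad h=\frac{\eta}{4\sqrt m},\qquad h_j=2^jh,\qquad s_j=h_j/\rho.$$

**Step 1 – Choosing the walls.** A shift $\xi^j\in[0,1]^m$ determines the sets of *walls* $W_{j,i}=h_j(\mathbb Z+\xi_i^j)\subset\mathbb R$, for $i\le m$. Call coordinate $i$ of a point $x\in X$ *$j$-hit* if $\operatorname{dist}(x_i,W_{j,i})\le3s_j$. We claim that the shifts can be chosen so that

$$\text{for all }j\ge0\text{ and }x\in X,\text{ at most }k-1\text{ coordinates of }x\text{ are }j\text{-hit or }(j+1)\text{-hit}.\tag{1}$$

Take the shifts independent and uniform. Let $E_j$ be the event that (1) fails at $j$; it depends only on $\xi^j$ and $\xi^{j+1}$. A given coordinate is $j$-hit with probability $6/\rho$, and different coordinates are independent. Hence

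$$\mathbb P(E_j)\le N\binom mk\Big(\frac{12}\rho\Big)^k\le 8^{-k}\le\frac18 .$$

Call a value of $\xi^j$ *safe* if $\mathbb P(E_j\mid\xi^j)<\frac12$. By Markov's inequality, the unsafe values have measure at most $\frac14$. Given a safe $\xi^j$, the values of $\xi^{j+1}$ that are unsafe or cause $E_j$ have measure less than $\frac34$. We can therefore choose safe shifts one after another while avoiding every $E_j$. This proves (1).

**Step 2 – Staircases.** Choose a smooth $\kappa:\mathbb R\to\mathbb R$ with $0\le\kappa'\le\rho$ and $\kappa(u)=\lceil u\rceil$ whenever $\operatorname{dist}(u,\mathbb Z)\ge1/\rho$. Put $\kappa_{j,i}(u)=h_j\,\kappa(u/h_j-\xi^j_i)$. Then

$$0\le\kappa_{j,i}'\le\rho,\qquad|\kappa_{j,i}(u)-u|\le2h_j,\qquad\kappa_{j,i}(u)\in h\mathbb Z\ \text{ if }\operatorname{dist}(u,W_{j,i})\ge s_j.\tag{2}$$

We pass from one scale to the next one coordinate at a time. Fix pairwise disjoint closed intervals $I_1,\dots,I_m\subset(1,2)$. Fix smooth functions $\theta_i:\mathbb R\to[0,1]$ equal to $0$ to the left of $I_i$ and to $1$ to its right. Define $K_i(u,y)=\kappa_{0,i}(u)$ for $y\le s_0$, and

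$$K_i(u,y)=\big(1-\theta_i(y/s_j)\big)\kappa_{j,i}(u)+\theta_i(y/s_j)\,\kappa_{j+1,i}(u)\qquad\text{for }s_j\le y\le s_{j+1}.$$

Near $y=s_j$ we have $K_i(u,y)=\kappa_{j,i}(u)$, so $K_i$ is smooth. By (2),

$$0\le\partial_uK_i\le\rho,\qquad|\partial_yK_i|\le\|\theta_i'\|_\infty\,\frac{6h_j}{s_j}\le C_m\rho.\tag{3}$$

Write $K(x,y)=(K_i(x_i,y))_{i\le m}$.

**Step 3 – The map $R$.** Mollifying $\operatorname{dist}(\cdot,X)+\frac32s_0$ gives a smooth 1-Lipschitz function $y$ with

$$\operatorname{dist}(x,X)+s_0\le y(x)\le\operatorname{dist}(x,X)+2s_0 .$$

Set $R(x)=K(x,y(x))$. The derivative bound in (a) follows from (3). For $x\in X$ we have $s_0\le y(x)\le s_1$, so (2) gives $|R_i(x)-x_i|\le4h$. This proves (a).

For (b), fix $x\in\mathbb R^m$. Choose $j$ with $s_j\le y(x)\le s_{j+1}$, and $x^*\in X$ with $\|x-x^*\|\le2s_j$. At most one index $i$ has $y(x)/s_j\in I_i$. For every other $i$, we have $R_i(x)=\kappa_{l,i}(x_i)$ for some $l\in\{j,j+1\}$. If this value is not in $h\mathbb Z$, then (2) gives

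$$\operatorname{dist}(x_i^*,W_{l,i})<s_l+2s_j\le3s_l .$$

By (1), this happens for at most $k-1$ indices. So at most $k$ coordinates of $R(x)$ lie outside $h\mathbb Z$.

**Step 4 – Storing the scale.** Define

$$r_t(x,z)=\Big(K\big(x,\,y(x)+tz\big)+tx,\ \ t\big(y(x)+tz\big)\Big).$$

This is jointly smooth, and $r_0(x,z)=(R(x),0)$. It is the composition of

$$(x,z)\mapsto(x,\,y(x)+tz)\qquad\text{and}\qquad(x,w)\mapsto(K(x,w)+tx,\ tw).$$

For $t>0$ the first map is an orientation-preserving diffeomorphism. So is the second, because for fixed $w$ each function $u\mapsto K_i(u,w)+tu$ has derivative at least $t$. This proves (c). ∎

#### 5.2.3 Repositioning a Skeleton

**Lemma 9 (Re-embedding).** *Let $F\ge2k+1$ and let $P\subset\mathbb R^F$ be a finite union of cells of $Z_h^k$. Let $g:\mathbb R^F\to\mathbb R^F$ be smooth and 1-Lipschitz, and let $\eta>0$. There is a smooth $G:\mathbb R^F\to\mathbb R^F$ with $\|DG\|\le C_F$ everywhere and $\|G-g\|\le\eta$ on $P$, whose restriction to some neighbourhood of $P$ is an orientation-preserving embedding.*

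*Proof.* Let $P^l$ be the union of the cells in $P$ of dimension at most $l$, with $P^{-1}=\emptyset$. Put $\eta'=\eta/(k+2)$, $L_{-1}=1$ and $L_l=7L_{l-1}+2$. For $l=-1,\dots,k$ we construct a smooth homotopy $(G_s)_{s\in[0,1]}$ of maps $\mathbb R^F\to\mathbb R^F$ such that

$$G_0=\mathrm{id},\qquad\det DG_s>0\text{ on }P^l\text{ for all }s,\qquad\|DG_1\|\le L_l,\qquad\|G_1-g\|\le(l+1)\eta'.\tag{4}$$

For $l=-1$, take $G_s=(1-s)\,\mathrm{id}+sg$.

Suppose (4) holds for $l-1$, and let $\Sigma$ be an $l$-cell of $P$. Choose positively oriented orthonormal coordinates $(u,v)\in\mathbb R^l\times\mathbb R^{F-l}$ in which $\Sigma=[0,h]^l\times\{0\}$. We already have $\det DG_s>0$ on, and hence near, the set

$$Y=(\{0\}\times\Sigma)\cup([0,1]\times\partial\Sigma).$$

Fix a smooth $\beta:\mathbb R^{F-l}\to[0,1]$, supported in the unit ball, equal to $1$ near $0$, and with $\|\nabla\beta\|\le2$.

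We add two terms to $G_s$. Each vanishes for $(s,u)$ near $Y$, is extended by zero for $u\notin[0,h]^l$, and carries a factor $\beta(v/\delta)$ with $\delta$ small. The modifications for different $l$-cells then have disjoint supports and miss the other cells of $P^l$. They also leave $G_0$ unchanged. We may therefore treat each $l$-cell separately.

**Step 1 – Tangential derivatives.** Skip this step if $l=0$. The subset of $[0,1]\times\Sigma$ where $\det DG_s\le0$ is compact and misses $Y$. Choose a smooth function $\chi(s,u)$ that vanishes near $Y$ and equals $1$ on a relatively open set $U$ containing that subset. Fix a small $\delta_1$ and add

$$\beta(v/\delta_1)\,\chi(s,u)\,Au,$$

where $A$ is an $F\times l$ matrix. This does not change $\partial_vG_s$ on $\Sigma$. Let $T(s,u)$ be the new value of $\partial_uG_s(u,0)$.

On the compact complement of $U$, the old derivative had rank $l$, and so does $T$ if $A$ is small. On $U$, the matrix $T$ is the old derivative plus $A$. The $F\times l$ matrices of rank less than $l$ form finitely many manifolds of codimension at least $F-l+1$. This exceeds $\dim U=l+1$, because $F>2l$. So for almost every $A$, the matrix $T$ has rank $l$ on $U$ too. Choose such an $A$ so small that $G_1$ changes by at most $\eta'/2$ and $DG_1$ by at most $1$.

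**Step 2 – Normal derivatives.** Call an $F\times(F-l)$ matrix $V$ *admissible* at $(s,u)$ if $\det(T(s,u),V)>0$. The matrix $V_0(s,u)=\partial_vG_s(u,0)$ is admissible on

$$W=\{s<a\}\cup\{\operatorname{dist}(u,\partial\Sigma)<a\}$$

for some $a>0$.

Vector bundles over a cube are trivial. Hence there is a smooth field $Q(s,u)$ of $F\times F$ matrices with positive determinant whose first $l$ columns are $T$. A matrix $V$ is admissible exactly when the last $F-l$ rows of $Q^{-1}V$ have positive determinant.

Choose a smooth $\mu:[0,1]\times\Sigma\to[0,1]$ equal to $1$ near $Y$ and to $0$ outside $W$. The map $\pi(s,u)=(s\mu(s,u),u)$ takes values in $W$ and is the identity near $Y$. Therefore

$$\tilde V=Q\cdot\big((Q^{-1}V_0)\circ\pi\big)$$

is admissible everywhere, and it equals $V_0$ on an open neighbourhood $W'$ of $Y$.

Multiply $\tilde V$ by a smooth function with values in $(0,1]$ that equals $1$ near $Y$ and is sufficiently small outside $W'$. Since $\|V_0(1,u)\|\le L_{l-1}$, we obtain an admissible field $V$ with $V=V_0$ near $Y$ and $\|V(1,u)\|\le L_{l-1}$. Now add

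$$\beta(v/\delta_2)\,\big(V(s,u)-V_0(s,u)\big)v .$$

On $\Sigma$ the derivative of $G_s$ becomes $(T,V)$, which has positive determinant. At $s=1$, the $v$-derivative of the added term has norm at most $3\cdot2L_{l-1}$. Its value and its $u$-derivative are $O(\delta_2)$. For small $\delta_2$, this gives (4) for $l$.

**Step 3 – Injectivity.** Once $l=k$, set $G(z)=G_1(z)+Az$, where $A$ is a small matrix given by Lemma 5. Then $G$ is injective on $P$, its Jacobian is positive on $P$, and the stated bounds hold. A smooth map that is injective on a compact set, and is a local diffeomorphism at each point of that set, embeds a neighbourhood of it. ∎

#### 5.2.4 Completing the Proof

*Proof of Theorem 2.* Put $m=F-1$ and $k=\lfloor(F-1)/2\rfloor$, and regard $X$ as a subset of $\mathbb R^m$. Let $\Delta$ be the least distance between distinct points of $f(X)$, and set $\eta=\Delta/80$. By Section 2.1.1, there is a smooth 1-Lipschitz $g:\mathbb R^F\to\mathbb R^F$ with $\|g(x,0)-f(x)\|\le\eta$ on $X$. Choose $M$ with $\|x\|\le M$ on $X$, and let $B\subset\mathbb R^F$ be the closed ball of radius $2M$ about the origin.

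Take $R$ and $r_t$ from Lemma 8. The compact set $r_0(B)$ lies in a finite union $P$ of cells of $Z_h^k\subset\mathbb R^F$. Take $G$ from Lemma 9.

As $t\to0$, the maps $r_t$ converge to $r_0$ in $C^1(B)$. For small $t>0$, the set $r_t(B)$ therefore lies in the neighbourhood of $P$ that $G$ embeds. Thus $\psi=G\circ r_t$ is an orientation-preserving embedding of $B$, with $\|D\psi\|\le C_FN^{1/k}$.

For $x\in X$ we have

$$\|G(R(x),0)-f(x)\|\le\eta+\|g(R(x),0)-g(x,0)\|+\eta\le3\eta.$$

Hence $\|\psi(x,0)-f(x)\|\le4\eta=\Delta/20$ for small $t$. Apply Lemma 7, and then postcompose with the map of Lemma 6 for $\theta=\frac12$. This gives $\hat\phi$ satisfying parts 1 and 2. Restricting an isotopy from $\hat\phi$ to the identity to $\mathbb R^d$ gives part 3. ∎

### 5.3 Proof of Theorem 1

Put $p=\lfloor F/2\rfloor$. We construct compact $p$-dimensional sets $A,B\subset[-6,6]^d$ and a 1-Lipschitz map $g$ on $A\cup B$ such that every continuous injection $\phi$ satisfies

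$$\max_{x\in A\cup B}\|\phi(x)-g(x)\|\ge\tfrac12.\tag{5}$$

Kirszbraun's theorem then extends $g$ to $\mathbb R^d$.

**Step 1 – The case $F<2d$.** Put $q=F-1-p$, so that $0\le q\le p\le d-1$. Padding with zeros, define two spheres in $\mathbb R^d$:

$$A=\{(s,a)\in\mathbb R\times\mathbb R^p:s^2+\|a\|^2=1\},\qquad B=\{(5+t,b)\in\mathbb R\times\mathbb R^q:t^2+\|b\|^2=1\}.$$

Map them into $\mathbb R\times\mathbb R^p\times\mathbb R^q=\mathbb R^F$ by $g(s,a)=(s,a,0)$ and $g(5+t,b)=(1+t,0,b)$. For $(u,v)\in A\times B$, let $\Gamma(u,v)=g(u)-g(v)=(s-1-t,a,-b)$. Then

$$\|\Gamma(u,v)\|^2=1+2(1+t)(1-s)\in[1,9],\qquad 3\le\|u-v\|\le7.$$

Since $g$ is an isometry on each sphere, it multiplies all distances by factors in $[\frac17,1]$.

The map $\Gamma/\|\Gamma\|:A\times B\to S^{F-1}$ takes the value $e_1$ only at $a=0$, $b=0$, $s=1$, $t=-1$. It is a local diffeomorphism there, since $(a,b)$ are local coordinates. By Section 2.1.2, $\Gamma$ is not null-homotopic in $\mathbb R^F\setminus\{0\}$.

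Suppose (5) fails. Then the straight-line homotopy from $\Gamma$ to $(u,v)\mapsto\phi(u)-\phi(v)$ avoids $0$. The convex hulls of $A$ and $B$ are disjoint, so by injectivity the latter map extends without zeros to their product. That product is convex, so the map is null-homotopic. This is a contradiction.

**Step 2 – The case $F=2d$.** Let $A$ be the closed unit ball and $B=5e_1+A$. Put $g(a)=(a,0)$ and $g(5e_1+b)=(0,b)$; this map is 1-Lipschitz. If (5) fails, then $(a,b)\mapsto\phi(a)-\phi(5e_1-b)$ is within distance $1$ of the identity on the unit ball of $\mathbb R^{2d}$. By Brouwer's fixed point theorem it has a zero, contradicting injectivity.

**Step 3 – Sampling.** In either case, choose $X\subset A\cup B$ with at most $N$ points that is $\delta$-dense in $A\cup B$, where $\delta\le C_FN^{-1/p}$. We may require that $e_1,6e_1\in X$ and $0\notin X$. Then $g|_X$ is injective.

Suppose $\|\phi-g\|\le\frac14$ on $X$. By (5), $(\operatorname{Lip}(\phi)+1)\delta\ge\frac14$. Also $\|g(e_1)-g(6e_1)\|\ge1$, so $\operatorname{Lip}(\phi)\ge\frac1{10}$. Together these give $\operatorname{Lip}(\phi)\ge1/(44\delta)\ge c_FN^{1/p}$. ∎

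### 5.4 Proof of Corollary 3

Parts 1 and 2, and the lower bound in part 3, follow from Theorems 1 and 2.

For the upper bound in part 3, let $\Pi$ be the orthogonal projection onto a uniformly random hyperplane through the origin. For a unit vector $e$, we have $\mathbb P(\|\Pi e\|\le\theta)\le C_F\theta^{F-1}$. A union bound over pairs gives a projection with

$$\|\Pi x-\Pi x'\|\ge\theta\|x-x'\|\quad\text{on }X,\qquad\theta=c_FN^{-2/(F-1)}.$$

After a rotation, $\Pi$ deletes the last coordinate. The map $\Pi x\mapsto\theta f(x)$ is a data set on $\Pi X\subset\mathbb R^{F-1}$. Let $\hat\phi$ be its interpolant from Theorem 2. For $0<\epsilon\le1$, the diffeomorphism $x\mapsto\theta^{-1}\hat\phi(\Pi x,\epsilon x_F)$ has the claimed Lipschitz bound. It tends to $f$ on $X$ as $\epsilon\to0$, and Lemma 6 makes the interpolation exact.

For part 4, approximate a Kirszbraun extension by a smooth 1-Lipschitz map. Make it injective on $\mathbb R^d$ with a small matrix $A$ from Lemma 5, and apply Lemma 6. The resulting constant $(1+\|A\|)(1+\theta)$ can be made arbitrarily close to $1$. An isometric two-point data set shows that $\Lambda_{d,F}(N)\ge1$. ∎

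### 5.5 Proof of Theorem 4

Extending $g$ so that it ignores the last $F-d$ coordinates, we may assume $d=F$. Put $k=\lfloor F/2\rfloor$. Choose $n$ so that $\|g(x)-g(x')\|\le\epsilon/4$ whenever $\|x-x'\|_\infty\le2/n$. Let $Z=Z_2^{k-1}\cap[0,2n]^F$.

**Step 1 – A network that does not depend on $X$.** We build a composition of twists $G$ with

$$\|G(z)-g(z/2n)\|<\epsilon/2\qquad\text{for }z\in Z.\tag{6}$$

We use the familiar device of replacing coordinates by shears; compare Birbrair et al. (2020). Here a *shear* adds to one coordinate a continuous function of the others.

Choose a polynomial map $\gamma$ within $\epsilon/8$ of $g(\cdot/2n)$ on $Z$. For $F\times F$ matrices $A$ and $B$, put $u(z)=\gamma(z)+Az$ and $b(z)=Bz$. Since $F-1>2(k-1)$, Lemma 5 shows that for almost every $(A,B)$, all the maps

$$(u_1,\dots,u_{i-1},b_{i+1},\dots,b_F),\qquad i=1,\dots,F,$$

are injective on $Z$. Take such a pair with $\|Az\|\le\epsilon/8$ on $Z$ and $B$ invertible. The first row of $B$ appears in none of these maps, so we may rescale it to get $\det B=1$. Then $B$ is a product of linear shears.

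By injectivity and the Tietze extension theorem, for each $i$ some shear sends $(u_1,\dots,u_{i-1},b_i,\dots,b_F)(z)$ to $(u_1,\dots,u_i,b_{i+1},\dots,b_F)(z)$ for all $z\in Z$. So $u|_Z$ is the restriction of a composition of shears.

Linear combinations of ReLU ridge functions are dense for locally uniform convergence (Leshno et al., 1993). Hence every shear is a locally uniform limit of compositions of maps

$$x\mapsto x+a\operatorname{ReLU}(\langle e,x\rangle-\beta)\,e_i,\qquad\|e\|=1,\quad e\perp e_i.$$

Consider the twist centred at $-Te$ that rotates $e$ towards $e_i$ by the angle

$$\frac{a}{2T^2}\operatorname{ReLU}\big(\|x+Te\|^2-(T+\beta)^2\big)=\frac aT\operatorname{ReLU}(\langle e,x\rangle-\beta)+O(T^{-2}).$$

As $T\to\infty$, it converges locally uniformly to the preceding map. Composition respects locally uniform limits, so (6) follows.

Finally, choose $\lambda\in(0,1)$ such that $\|G(z)-G(z')\|\le\epsilon/4$ whenever $z\in Z$ and $\|z-z'\|_\infty\le2\lambda$.

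**Step 2 – Moving the sample next to $Z$.** Let $\tau=N^{-1/k}/(4Fn)$. For $\xi\in[0,1]^F$, place walls at $w_{i,j}=(j-1+\xi_i)/n$, for $1\le j\le n$. For uniform $\xi$, the probability that some point of $X$ has $k$ coordinates within $\tau$ of their walls is at most $N(2Fn\tau)^k<1$. Fix a $\xi$ for which this does not happen.

Set $\alpha=\log(2n/\lambda)/(2\lambda\tau)$ and $S_{i,0}(t)=\lambda t$, and define

$$S_{i,j}(t)=S_{i,j-1}(t)+1+\tanh\!\big(\alpha[S_{i,j-1}(t)-S_{i,j-1}(w_{i,j})]\big).$$

Passing from $j-1$ to $j$ in all coordinates at once is one activation layer. Put $S(x)=(S_{i,n}(x_i))_{i\le F}$ and $\phi=G\circ S$. The depth of this network does not depend on $X$ or $N$.

All the $S_{i,j}$ have derivative at least $\lambda$. So if $|t-w_{i,j}|\ge\tau$, the increment $S_{i,j}(t)-S_{i,j-1}(t)$ is within $2e^{-2\alpha\lambda\tau}=\lambda/n$ of $2\cdot\mathbf 1\{t>w_{i,j}\}$.

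For $x\in X$, define a point $z$ coordinate by coordinate:

- If $x_i$ is at least $\tau$ from every wall, let $z_i=2\,\#\{j:w_{i,j}<x_i\}$.
- Otherwise $x_i$ is near exactly one wall $w_{i,j}$. Let $z_i\in[2j-2,2j]$ be $2(j-1)$ plus the $j$-th increment at $x_i$.

The second case occurs for at most $k-1$ indices, so $z\in Z$. Moreover, $\|S(x)-z\|_\infty\le2\lambda$ and $\|z/2n-x\|_\infty\le2/n$. With (6), this gives $\|\phi(x)-g(x)\|\le\frac\epsilon4+\frac\epsilon2+\frac\epsilon4$, which is part 1.

**Step 3 – Regularity.** The derivative $S_{i,n}'(t)$ is $\lambda$ times a product of $n$ factors. The $j$-th factor lies between $1$ and $1+\alpha\operatorname{sech}^2(\alpha\lambda|t-w_{i,j}|)$. All but at most one of the walls are at least $1/(2n)$ from $t$. Their factors are at most $1+4\alpha e^{-\alpha\lambda/n}\le1+4n/\lambda$. Hence

$$\lambda\le S_{i,n}'\le(1+4n/\lambda)^n(1+\alpha)\le CN^{1/k}.$$

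Finally, $S$ maps $[0,1]^F$ into $[0,2n+1]^F$, where the fixed map $G$ is bi-Lipschitz. This proves part 2. ∎
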